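# THE EXACT LOGARITHMIC EXPONENT OF AN INERTIAL HALPERN-TYPE ALGORITHM WITH VARYING PROXIMAL STEPS AND A FIXED RESOLVENT PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual of the last iterate in the algorithm of Tiammee and Tiammee for minimization and split null point problems. Assume that the resolvent parameter is fixed, the anchor weights have order $n^{-p}$ with $0<p\le1$, and the inertial terms are $O(n^{-p'})$ with $p'>p$. Let the proximal steps vary freely in $[a,b]$, where $0<a<b<\infty$. We prove that the worst residual, over all Hilbert spaces and all solvable problems with normalized initial data, is $(\log n)^{-\beta+o(1)}$ with $\beta=\frac13\log_2\frac{b}{b-a}$. Piecewise linear objectives attain this exponent, while quadratic objectives do not.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases.* Split null point problem, convex minimization, Halpern iteration, asymptotic regularity, lower bound.

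## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, and let $g:\mathcal H_1\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. The *proximal point algorithm* [10] minimizes $g$ by applying the maps
$$\operatorname{prox}_{\eta g}x=\operatorname*{argmin}_{v}\Big[g(v)+\frac1{2\eta}\|v-x\|^2\Big].$$
Its rate does not depend on any regularity of the steps. If a minimizer exists, the objective gap is $O(1/n)$ for every sequence $\eta_n\ge a>0$ [7].

The *split null point problem* of Byrne et al. [4] asks for $x$ with $0\in B_1x$ and $0\in B_2Ax$. Here $B_i$ is maximal monotone on $\mathcal H_i$, and $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear. With $J^B_\lambda=(I+\lambda B)^{-1}$, their method uses the map
$$\mathcal S_\lambda=J^{B_1}_\lambda\circ\big(I+\gamma A^*(J^{B_2}_\lambda-I)A\big).$$

In 2025, Tiammee and Tiammee [14] combined the two methods in the scheme
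$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)\mathcal S_{\lambda_n}(\operatorname{prox}_{\eta_ng}y_n),\end{cases}\tag{1.1}$$
where $\theta_n\ge0$ and $\theta_n\|x_n-x_{n-1}\|\le\tau_n$. Their Theorem 3.2 asserts strong convergence to a common solution, and it requires of $\{\eta_n\}$ only a positive lower bound. Its proof uses $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, which our hypotheses imply. No rate is given there.

For a fixed nonexpansive map and suitable weights, Halpern's iteration has fixed point residual $O(1/n)$, by Sabach and Shtern [12] and Lieder [9]. Leuştean and Pinto [8] gave quantitative results for varying resolvents of one operator. Cheval [5] and Cheval and Leuştean [6] obtained polynomial rates for families of maps with regular parameters, such as $(n+2)/(n+1)$. Strong convergence for two resolvents with separate parameters is studied in [3, 13]. We know of no published bound, upper or lower, for the last iterate of (1.1) with irregular steps.

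In this article we measure the error by the residual
$$r(x)=\|x-\operatorname{prox}_{ag}x\|+\|x-J^{B_1}_\lambda x\|+\sqrt\gamma\,\|Ax-J^{B_2}_\lambda Ax\|.$$
For $\lambda_n\equiv\lambda$, power-type $\alpha_n$ and $\tau_n$, and arbitrary $\eta_n\in[a,b]$, we show that its worst value at $x_n$ is
$$(\log n)^{-\beta+o(1)},\qquad \beta=\frac13\log_2\frac b{b-a}.\tag{1.2}$$
For example, steps in $[1,2]$ give $(\log n)^{-1/3+o(1)}$. Each of the two problems alone has a polynomial rate under the same assumptions. Section 3 contains the main theorem and the upper bound, and Section 4 constructs the matching example.

Three general ideas come from earlier work. Averaging an orbit to obtain approximate fixed points goes back to Baillon [1]. Defining a monotone operator by interpolating an orbit is standard in performance estimation [11]. Connecting systems by adding their energy inequalities follows Willems [15].

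## 2. Preliminaries

We use the following facts from [2]. Resolvents and their complements are firmly nonexpansive. Every monotone set has a maximal monotone extension. If $z=\operatorname{prox}_{\eta g}x$, then
$$\|z-v\|^2\le\|x-v\|^2-\|x-z\|^2-2\eta\,(g(z)-g(v))\quad\text{for all }v.\tag{2.1}$$
For $\eta\ge a$,
$$\|x-\operatorname{prox}_{ag}x\|\le\|x-\operatorname{prox}_{\eta g}x\|\le\frac\eta a\|x-\operatorname{prox}_{ag}x\|.\tag{2.2}$$

Let $\gamma\|A\|^2\le\kappa<2$. Then $\mathcal S=\mathcal S_\lambda$ is nonexpansive and $r$ is $4$-Lipschitz. Put
$$\Theta=\operatorname{argmin}g\cap\{x\in B_1^{-1}0:Ax\in B_2^{-1}0\}.$$

**Lemma 2.1.** *Let $x^*\in\Theta$, $\eta\ge a$ and $z=\operatorname{prox}_{\eta g}x$. Then, with $c>0$ depending only on $\kappa$,*
$$\|\mathcal Sz-x^*\|^2\le\|x-x^*\|^2-2a(g(z)-\min g)-c\big(\|x-z\|+\|z-\mathcal Sz\|+r(x)\big)^2.$$

*Proof.* Put $d=(I-J_\lambda^{B_2})Az$ and $w=z-\gamma A^*d$. Firm nonexpansiveness gives
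$$\|\mathcal Sz-x^*\|^2\le\|z-x^*\|^2-\gamma(2-\kappa)\|d\|^2-\|w-\mathcal Sz\|^2.$$
Add (2.1) with $v=x^*$. By (2.2) and $\|z-w\|\le\sqrt{\kappa\gamma}\|d\|$, both $\|z-\mathcal Sz\|$ and $r(x)$ are bounded by a constant times $\|x-z\|+\sqrt\gamma\|d\|+\|w-\mathcal Sz\|$. □

**Lemma 2.2.** *Let $J$ be nonexpansive with $J0=0$, and let $\xi$ be a random vector with $\|\xi\|\le R$ and mean $q$. Then $\|q-Jq\|^2\le4R\,\mathbb E\|\xi-J\xi\|$.*

*Proof.* We have $\|q-Jq\|^2=\mathbb E(\|\xi-Jq\|^2-\|\xi-q\|^2)$. Both norms on the right are at most $2R$, and $\|\xi-Jq\|\le\|\xi-q\|+\|\xi-J\xi\|$. □

**Lemma 2.3.** *Let $B$ be maximal monotone, $\hat b\in B\hat x$ and $\hat p\in\eta\,\partial g(\hat x)$. For every $x$,*
$$\|J_1^B\operatorname{prox}_{\eta g}x-\hat x\|^2\le\|x-\hat x-\hat b-\hat p\|^2+\|\hat b\|^2.$$

*Proof.* Put $\zeta=\operatorname{prox}_{\eta g}x-\hat x$ and $\chi=x-\hat x-\hat p$, so that $\|\zeta\|^2\le\langle\zeta,\chi\rangle$. Since $\hat x=J_1^B(\hat x+\hat b)$, the left side is at most
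$$\|\zeta-\hat b\|^2\le2\langle\zeta,\chi-\hat b\rangle-\|\zeta\|^2+\|\hat b\|^2\le\|\chi-\hat b\|^2+\|\hat b\|^2.\qquad\square$$

## 3. Main results

Fix $0<a<b<\infty$, $\lambda>0$, $\kappa\in(0,2)$, and sequences $\{\alpha_n\}\subset(0,1)$ and $\{\tau_n\}\subset[0,\infty)$. We assume:

- **(C1)** $c_1n^{-p}\le\alpha_n\le c_2n^{-p}$, where $c_1,c_2>0$ and $0<p\le1$.
- **(C2)** $\tau_n=O(n^{-p'})$ for some $p'>p$.
- **(C3)** $\lambda_n\equiv\lambda$, $\gamma>0$ and $\gamma\|A\|^2\le\kappa$.
- **(C4)** $\eta_n\in[a,b]$ for all $n$.
- **(C5)** $\|u-x^*\|\le1$ and $\|x_1-x^*\|\le1$ for some $x^*\in\Theta$.

Let $\mathcal E_n$ be the supremum of $r(x_n)$ over all spaces, problems and runs of (1.1) satisfying these conditions. Constants $c,C>0$ never depend on the problem or on $\{\eta_n\}$. Put
$$\rho=(1-a/b)^{1/3},\qquad \omega=\frac{b-a}a=\frac{\rho^3}{1-\rho^3}.$$
Then $\beta=\log_2(1/\rho)$.

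Write $\{\bar x_n\}$ for the run with the same data and $\theta_n\equiv0$. It stays in the unit ball about $x^*$.

**Lemma 3.1.** *We have $\|x_n-\bar x_n\|\le Cn^{-c}$.*

*Proof.* The distances $\delta_n=\|x_n-\bar x_n\|$ satisfy $\delta_1=0$ and $\delta_{n+1}\le(1-\alpha_n)\delta_n+\tau_n$. Take $c=\min\{c_1/2,p'-p\}$. Then $(n+1)^{-c}\ge(1-\alpha_n/2)n^{-c}$, and $\tau_n\le C\alpha_nn^{-c}/2$ for large $C$. Induction finishes the proof. □

**Lemma 3.2.** *Let $0<\beta'<\beta$ and $M\ge2$, and assume (C3) and (C4). If $x_{k+1}=\mathcal S\operatorname{prox}_{\eta_kg}x_k$ for $-M\le k\le0$ and $\operatorname{dist}(x_{-M},\Theta)\le1$, then $r(x_0)\le C(\log M)^{-\beta'}$.*

*Proof.* We may assume that $M$ is large, $0\in\Theta$, $\min g=0$ and $\|x_{-M}\|\le1$. Put $z_k=\operatorname{prox}_{\eta_kg}x_k$, $g_k=g(z_k)$, and
$$\Lambda_k=2a\sum_{-M\le i<k}g_i,\qquad e_k=\|x_k-z_k\|+\|z_k-x_{k+1}\|+r(x_k)+\sqrt{g_k}.$$
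By (2.1) and Lemma 2.1, all the points lie in the unit ball, $0\le\Lambda_k\le1$, and $\sum_{k=-M}^0e_k^2\le C$. For $k<-M$ set $x_k=x_{-M}$, $\Lambda_k=0$ and $e_k=1$.

**Step 1: two comparisons.** For $-M\le k,l<0$, the subgradient inequalities at $z_k$ and $z_l$ give
$$\begin{aligned}\|x_{k+1}-x_{l+1}\|^2\le\|z_k-z_l\|^2&\le\|x_k-x_l\|^2-2\langle(x_k-z_k)-(x_l-z_l),z_k-z_l\rangle\\&\le\|x_k-x_l\|^2-2(\eta_k-\eta_l)(g_k-g_l)\\&\le\|x_k-x_l\|^2+2(b-a)(g_k+g_l).\end{aligned}$$
Hence the bounded symmetric function $D(k,l)=\|x_k-x_l\|^2-\omega(\Lambda_k+\Lambda_l)$ satisfies
$$D(k+1,l+1)\le D(k,l)\qquad(-M\le k,l<0).\tag{3.1}$$

Also, (2.1) gives $\|x_{k+1}-x_{l+1}\|^2\le\|x_k-z_l\|^2-2ag_k+2bg_l$. Replacing $x_{l+1}$ and $z_l$ by $x_l$ costs at most $Ce_l$. So $H(k,v)=\|x_k-v\|^2+\Lambda_k$ satisfies
$$H(k+1,x_l)-H(k,x_l)\le Ce_l\qquad(k<0,\ l\le0).\tag{3.2}$$
This is trivial if an index is below $-M$. The difference $H(k+1,v)-H(k,v)$ is affine in $v$, and it is nonpositive at $v=0$.

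**Step 2: Abel means.** Fix $\epsilon\in(0,1)$ and put
$$T_0=\exp((\log M)^\epsilon),\qquad T_j=T_{j-1}^{2+\epsilon},\qquad\delta=T_0^{-\epsilon/2}.$$
Then $T_{j-1}/\sqrt{T_j}\le\delta$. Let $N$ be the largest index with $T_N\le\sqrt M$. For $j\le N$, let $\sigma_j$ be a random time with
$$\mathbb P(\sigma_j=-i)=T_j^{-1}(1-T_j^{-1})^i,\qquad i\ge0.$$
The Cauchy–Schwarz and Markov inequalities give $\mathbb Ee_{\sigma_j}\le C/\sqrt{T_j}$. Define
$$w_j=\mathbb Ex_{\sigma_j},\qquad q_N=0,\qquad q_{j-1}=\rho q_j+(1-\rho)w_j,$$
$$V_j=\mathbb E\|x_{\sigma_j}-w_j\|^2,\qquad Q_j=\mathbb E\|x_{\sigma_j}-q_j\|^2=V_j+\|w_j-q_j\|^2.$$
The point $q_j$ is a convex combination of $0$ and the $w_i$ with $i>j$. Averaging (3.2) therefore gives
$$H(k+1,q_j)\le H(k,q_j)+C\delta/T_j.\tag{3.3}$$

Fix $1\le j\le N$. Let $\sigma,\sigma'$ be copies of $\sigma_j$ and $\iota,\iota'$ copies of $\sigma_{j-1}$, all independent. Put $L=\mathbb E\Lambda_\iota-\mathbb E\Lambda_\sigma$. We claim that
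$$\mathbb E\|x_\iota-q_j\|^2\le Q_j-L+C\delta,\tag{3.4}$$
$$\mathbb E\|x_\iota-w_j\|^2\le V_j+\omega L+C\delta,\tag{3.5}$$
$$V_{j-1}\le\omega L+C\delta.\tag{3.6}$$
The events $\{\sigma>\iota\}$ and $\{\iota+\sigma<-M\}$ have probability at most $C\delta$. So (3.4) follows by summing (3.3) from $\sigma$ to $\iota$.

For the other two claims we use the lack of memory of the geometric law. For $i\ge0$, the variable $\sigma-i$ has the law of $\sigma$ conditioned on $\{\sigma\le-i\}$, an event of probability at least $1-i/T_j$. The event $\{\sigma\ne\sigma'\}$ has probability at least $1-1/T_j$, and conditionally on it $-|\sigma-\sigma'|$ has the law of $\sigma-1$. Thus the laws of $(\iota,\iota+\sigma)$ and $(\iota,\iota-|\sigma-\sigma'|)$ are within $C\delta$ of that of $(\iota,\sigma)$ in total variation.

Shift the pair $(\sigma,\sigma')$ forward until its later entry is $\iota$. By (3.1),
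$$\mathbb ED(\iota,\sigma)\le\mathbb ED(\sigma,\sigma')+C\delta.$$
Since $\mathbb E\|x_\iota-x_\sigma\|^2=\mathbb E\|x_\iota-w_j\|^2+V_j$ and $\mathbb E\|x_\sigma-x_{\sigma'}\|^2=2V_j$, this is (3.5).

Similarly, $\mathbb ED(\iota,\iota')\le\mathbb ED(\iota+\sigma,\iota'+\sigma)+C\delta$. For each fixed $i<0$ we have $\mathbb E\|x_{i+\sigma+1}-x_{i+\sigma}\|\le C/\sqrt{T_j}$. Consequently
$$\mathbb E\|x_{\iota+\sigma}-x_{\iota'+\sigma}\|^2\le C\,\mathbb E|\iota-\iota'|/\sqrt{T_j}\le C\delta.$$
Hence $2V_{j-1}-2\omega\mathbb E\Lambda_\iota\le-2\omega\mathbb E\Lambda_\sigma+C\delta$, which is (3.6).

**Step 3: contraction between scales.** By (3.4) and (3.5),
$$\begin{aligned}Q_{j-1}&=\rho\,\mathbb E\|x_\iota-q_j\|^2+(1-\rho)\mathbb E\|x_\iota-w_j\|^2-\rho(1-\rho)(Q_j-V_j)\\&\le\rho^2Q_j+(1-\rho^2)V_j-\big(\rho-(1-\rho)\omega\big)L+C\delta.\end{aligned}$$
The choice of $\rho$ gives $\rho-(1-\rho)\omega=(\rho^{-2}-1)\omega$. By (3.6), the quantities $\Psi_j=\rho^2Q_j+(1-\rho^2)V_j$ satisfy
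$$\Psi_{j-1}\le\rho^2\Psi_j+C\delta.$$
Since $\Psi_N\le1$, we obtain $Q_0\le C(\rho^{2N}+\delta)$.

Summing (3.3) from $\sigma_0$ to $0$ gives $\|x_0-q_0\|^2\le Q_0+C\delta$. The point $q_0$ is the mean of a random point of the unit ball with expected residual at most $C\delta$. Lemma 2.2, applied to each of the three resolvents, gives $r(q_0)\le C\sqrt\delta$. Thus
$$r(x_0)\le C(\rho^N+\sqrt\delta).$$
Finally, $(2+\epsilon)^N\ge c(\log M)^{1-\epsilon}$, and $\delta$ decays faster than every power of $\log M$. A small enough $\epsilon$ proves the lemma. □

**Theorem 3.3.** *Under (C1)–(C5),*
$$\lim_{n\to\infty}\frac{\log\mathcal E_n}{\log\log n}=-\frac13\log_2\frac b{b-a}.$$
*The limit is unchanged if the supremum is restricted to $B_2=0$, piecewise linear $g$, and spaces of arbitrary finite dimension.*

*Proof.* Let $M=\lfloor n^{p/2}\rfloor$. Omitting the anchor from the last $M$ steps changes $\bar x_n$ by at most $2\sum_{k=n-M}^{n-1}\alpha_k\le Cn^{-p/2}$. Lemmas 3.1 and 3.2 then give $\mathcal E_n\le C(\log n)^{-\beta'}$ for every $\beta'\in(0,\beta)$. The matching lower bound follows from Lemma 3.1 and Theorem 4.5 below. □

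Since $\beta\to0$ as $b\to\infty$, we obtain a consequence for the step condition of [14].

**Corollary 3.4.** *If (C4) is replaced by $\eta_n\ge a$, there is no uniform bound $r(x_n)\le C(\log n)^{-\epsilon}$ with $\epsilon>0$.*

The exponent is also attained by a single orbit.

**Corollary 3.5.** *There is one run of (1.1) in $\ell^2$, satisfying (C1)–(C5), with $\limsup_n\log r(x_n)/\log\log n=-\beta$.*

*Proof.* Starting from $n_0=1$, apply Theorem 4.5 with $\beta'=\beta+1/i$ and $n_*=n_{i-1}$, at a time $n_i>n_{i-1}$ with $(\log n_i)^{1/i}\ge2^i$. Rescale the $i$th problem by $s=2^{-i}$, replacing $g,B_1,u$ by $s^2g(\cdot/s)$, $sB_1(\cdot/s)$, $su$. Take the direct sum of these problems, and use the $i$th step sequence for $n_{i-1}<k\le n_i$.

Without inertia the iteration acts on each summand separately. Hence $r(\bar x_{n_i})\ge(\log n_i)^{-\beta-2/i}$. Now apply Lemma 3.1 and Theorem 3.3. □

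**Remark 3.6.** The logarithm requires both problems and varying steps. In the setting of Lemma 3.2, suppose first that $\eta_k$ is constant or $g=0$. Then the step lengths are nonincreasing, so Lemma 2.1 gives $r(x_0)^2\le C\|x_1-x_0\|\le CM^{-1/2}$. If instead $B_1=B_2=0$, then $g_k$ is nonincreasing and $r(x_0)^2\le2ag_{-1}\le C/M$. In each case the proof of Theorem 3.3 gives a polynomial rate.

The phenomenon also concerns only the last iterate, since $\min_{-M\le k\le0}r(x_k)\le CM^{-1/2}$.

**Remark 3.7.** Quadratic objectives are strictly faster. Let $g(x)=\frac12\|Px\|^2$, with $P$ bounded and linear, and redefine $\Lambda_k=4\sum_{-M\le i<k}\eta_ig_i$. We have
$$\langle\nabla g(z_k),z_k-v\rangle\ge2g_k-2\sqrt{g_k\,g(v)}.$$
With this in place of the subgradient inequality, $\Lambda_k\le1$ and (3.2) remain true. Moreover, (3.1) holds with $\omega'=\frac{a+b}{2\sqrt{ab}}-1<\omega$. The proof then gives every exponent below $\frac13\log_2(1+1/\omega')$, which exceeds $\beta$.

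## 4. An extremal example

Fix $\epsilon\in(0,1/10]$ and put $\nu=2-4\epsilon$. Constants may now depend on $\epsilon$.

We prescribe a curve, read off $B_1$ from it, and show that the algorithm follows it. The curve is built from stages. Each stage takes two signals of energies $h^2$ and $\rho^2h^2$, and emits a much faster signal of energy almost $2\rho^4h^2$. If $h$ shrinks by a factor slightly below $\rho$ from stage to stage, this output pays for one input of each of the next two stages.

A *signal* is a compactly supported $C^2$ function on $\mathbb R$ with values in a Hilbert space. For a signal $f$ put
$$R_f(L)=\int\langle f(t+L),f(t)\rangle\,dt,\qquad\Gamma_f(L)=\|f\|_2^2-R_f(L)=\tfrac12\|f(\cdot+L)-f\|_2^2.$$
Since $\sqrt{\Gamma_f}$ is subadditive,
$$\Gamma_f(L)\ge E\ \text{ for all }|L|\ge m\quad\Longrightarrow\quad\Gamma_f(L)\ge E\min\Big\{1,\frac{L^2}{4m^2}\Big\}\ \text{ for all }L.\tag{4.1}$$

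For any function of time, write $\Delta f=f(t)-f(t')$. Inequalities involving $\Delta$ are meant for all $t,t'$. For nonnegative functions $\varphi_1,\varphi_2$, the arithmetic–geometric mean inequality gives
$$\Delta\varphi_1\,\Delta\varphi_2\le\big(\Delta\sqrt{\varphi_1\varphi_2}\big)^2.\tag{4.2}$$

A *component* is a pair $(X,W)$ of functions from $\mathbb R$ to a Hilbert space, where $W$ serves as an approximate velocity of $X$. Its *cost* on a set of integers $k$ is
$$\sum_k\|X(k)-X(k-1)-W(k)\|+\Big(\sum_k\|W(k)\|^2\Big)^{1/2}.$$

The first lemma converts one signal into another.

**Lemma 4.1.** *There is $C_0\ge1$ with the following property. Let the signals $f,\tilde f$ be supported in intervals of length $\ell$, the second starting at least $C_0\ell$ after the first ends. Suppose that $\Gamma_{\tilde f}\le(1-2\epsilon)\Gamma_f$. Then there is a $C^2$ curve $X$, zero before $f$ starts, such that*
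$$2\langle\Delta X,\Delta X'\rangle\le\|\Delta f\|^2-\|\Delta\tilde f\|^2$$
*and $\|X^{(i)}(t)\|\le C(\|f^{(i)}\|_2+\|\tilde f^{(i)}\|_2)$ for $i=1,2$.*

*Proof.* Let $U(t)=f(t+\cdot)|_{(-\infty,0)}$ and $V(t)=\tilde f(t+\cdot)|_{(0,\infty)}$, regarded as elements of $L^2$ spaces. Choose $\varphi_0>0$ small enough that $(1-\tan\varphi_0)^{-2}\le1+\epsilon$. Let $\varphi$ increase smoothly from $\varphi_0$ to $\pi/2-\varphi_0$ within the gap, with $|\varphi^{(i)}|\le C(C_0\ell)^{-i}$ for $i=1,2$. Put
$$\chi_1=\frac{\cos\varphi}{\cos\varphi_0},\qquad\chi_2=\frac{\sin\varphi-\sin\varphi_0}{\cos\varphi_0-\sin\varphi_0},\qquad X=(\chi_1U,\chi_2V).$$
The derivative bounds follow from the Leibniz rule and Poincaré's inequality.

Let $d=-\chi_1\chi_1'\ge0$ and $L=t-t'$. Then $\chi_2\chi_2'\le(1+\epsilon)d$ and $|\chi_i'|\le Cd$. Taylor's formula gives
$$|\Delta\chi_i\,\Delta\chi_i'|\le2L^2\|\chi_i''\|_\infty\big(|\chi_i'(t)|+|\chi_i'(t')|\big)\le\frac{CL^2}{C_0^2\ell^2}\big(d(t)+d(t')\big).$$

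Whenever $\chi_1'(t)\ne0$, we have $\langle U(t),U(t')\rangle=R_f(L)$ for every $t'$. Also $\chi_1f=f$. Integration over the half-line therefore yields
$$\langle\Delta(\chi_1U),\Delta(\chi_1U)'\rangle=\tfrac12\|\Delta f\|^2+\big(\chi_1\chi_1'(t)+\chi_1\chi_1'(t')\big)\Gamma_f(L)+\Delta\chi_1\Delta\chi_1'\,R_f(L).$$
The same identity holds for $\chi_2V$ and $\tilde f$, with first term $-\frac12\|\Delta\tilde f\|^2$.

Both correlations vanish for $|L|\ge\ell$. For $0<|L|<\ell$, (4.1) bounds their moduli by $\|f\|_2^2\le4\ell^2\Gamma_f(L)/L^2$. So the last two terms of the two identities sum to at most
$$\big(d(t)+d(t')\big)\Gamma_f(L)\big[-1+(1+\epsilon)(1-2\epsilon)+C/C_0^2\big].$$
Here $C$ is independent of $C_0$, so this is nonpositive for large $C_0$. □

Next we need a train of pulses with small correlations and a small Fourier norm. We normalize the transform by $y(t)=\int\hat y(\vartheta)e^{\mathrm i\vartheta t}d\vartheta$.

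**Lemma 4.2.** *For large $m$ there is a smooth $\psi:\mathbb R\to[0,1]$, supported in an interval of length $Cm^{2-\epsilon}$, such that, for $0\le i\le4$,*
$$\int\psi\ge cm^{2-2\epsilon},\qquad\|\psi^{(i)}\|_2^2\le Cm^{-2i}\!\int\psi,\qquad\int|\vartheta|^i|\hat\psi|\le Cm^{-i}\log m,$$
*and $\Gamma_\psi(L)\ge(1-2\epsilon)\int\psi$ for $|L|\ge m$.*

*Proof.* Let $d=\lceil2/\epsilon^2\rceil$ and $K=\lfloor m^{1-2\epsilon}\rfloor$. By Bertrand's postulate, $[m^\epsilon,2^dm^\epsilon]$ contains $d$ distinct primes. Let $\mathcal I\subset[0,Cm^{1-\epsilon}]$ be a disjoint union of $d$ integer progressions of $K$ terms, with these primes as differences.

An integer $l$ with $0<|l|<m$ is divisible by at most $1/\epsilon$ of the primes. Translates of two different progressions share at most $Km^{-\epsilon}+1$ points. Hence, for large $m$ and all $l\ne0$,
$$|\mathcal I\cap(\mathcal I+l)|\le K/\epsilon+d^2(Km^{-\epsilon}+1)\le\epsilon|\mathcal I|.$$

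Choose a smooth $\psi_0$, supported in $[0,1]$, with $0\le\psi_0\le1$ and $\int\psi_0^2\ge1-\epsilon$. Put $\psi(t)=\sum_{l\in\mathcal I}\psi_0(t/m-l)$. The first two estimates are immediate. For the third,
$$\hat\psi(\vartheta)=m\hat\psi_0(m\vartheta)\sum_{l\in\mathcal I}e^{-\mathrm ilm\vartheta}.$$
Here $\hat\psi_0$ is a Schwartz function. The sum consists of $d$ Dirichlet kernels, so its mean modulus over a period is $O(\log m)$.

Finally, $\sum_lR_{\psi_0}(s-l)\le1$ for all $s$. Thus $R_\psi(L)\le\epsilon m|\mathcal I|$ for $|L|\ge m$, while $\|\psi\|_2^2\ge(1-\epsilon)m|\mathcal I|$ and $\int\psi\le m|\mathcal I|$. □

**Lemma 4.3.** *Let $m\ge1$, and let $y\not\equiv0$ be smooth, real and supported in an interval $I$ of length at most $m^2$. Suppose that $\int|\vartheta|^i|\hat y|\le\delta m^{-i}$ for $0\le i\le4$. Then there are a unit vector $e$ and a component $(Y,W_Y)$, zero outside $I$ and of cost at most $C\delta$, such that*
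$$\langle Y,e\rangle=y,\qquad\langle W_Y,e\rangle=y',\qquad\langle\Delta Y,\Delta W_Y\rangle=0.$$

*Proof.* Regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space. Take
$$e=(|\hat y|/\|\hat y\|_1)^{1/2},\qquad Y(t)=1_I(t)\exp(\mathrm i\vartheta t)\,\hat y/e,\qquad W_Y=\mathrm i\vartheta Y,$$
with $0/0=0$. The identities are immediate, and $\|\vartheta^iY\|\le\delta m^{-i}$ for $i\le2$. Each step inside $I$ contributes at most $\delta m^{-2}$ to the first sum in the cost. The two boundary steps and the second sum contribute $O(\delta)$. □

Let $\phi$ be the positive multiple of $1_{(0,1)}(t)\exp(-1/t-1/(1-t))$ with $\|\phi\|_2=1$. The function $\Phi(t)=(\int_{-\infty}^t\phi^2)^{1/2}$ is smooth. Choose $C_\phi\ge1$ such that
$$\big\|\big(\sqrt2\,\Phi(\cdot-s)\phi\big)^{(i)}\big\|_2\le C_\phi\qquad(s\in\mathbb R,\ i=1,2).$$
Write $\phi_S=S^{-1/2}\phi(\cdot/S)$ and $\Phi_S=\Phi(\cdot/S)$. We can now build one stage.

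**Lemma 4.4.** *Let $m$ be large, $S=2C_\phi m^\nu$ and $S'\ge S$. Let $\psi$ be a translate of the function in Lemma 4.2, let $I$ be the convex hull of $\operatorname{supp}\psi+[0,S]$, and let $I'$ be an earlier interval of length $S'$.*

*There are a component $(X,W)$ of cost $O(m^{-\epsilon/2})$ that is zero before $I'$, a vector $\pi$ of norm $1/S$, a function $F:\mathbb R\to[0,b]$, and signals $v,w,f$ such that $G=\langle X,\pi\rangle$ satisfies*
$$2\langle\Delta X,\Delta W\rangle+2\Delta F\Delta G\le|\Delta v|^2+\|\Delta w\|^2-|\Delta f|^2.\tag{4.3}$$
*Moreover, for $i=1,2$:*

1. *$G$ is a positive multiple of $\psi$. Also $F=0$ before $I'$, $F=b-(b-a)\psi$ on $I$, and $F=a$ after $I$.*
2. *$v$ is supported in $I'$, with $R_v\ge0$, $\|v\|_2=1$ and $\|v^{(i)}\|_2\le C_\phi (S')^{-i}$.*
3. *$w$ is supported in $I$, with $R_w\ge0$, $\|w\|_2=\rho$ and $\|w^{(i)}\|_2\le C_\phi\rho S^{-i}$.*
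4. *$f$ is supported in $I$, with $\|f^{(i)}\|_2\le Cm^{-i}$ and $\Gamma_f(L)\ge2(1-2\epsilon)\rho^4\min\{1,L^2/(4m^2)\}$.*

*Proof.* Put
$$G=\frac{\rho\,\psi}{b\int\psi},\qquad\bar G=G*\phi_S^2,\qquad f=\Big(\frac{2\rho^4}{\int\psi}\Big)^{1/2}\psi.$$
Property 4 follows from Lemma 4.2 and (4.1). The measure $\mathfrak m=bG(s)\,ds$ has mass $\rho$. With $t_0=\min I'$, define
$$\xi_1(t)=\Phi_{S'}(t-t_0)^2,\qquad\xi_2(t)=\int\Phi_S(t-s)^2\,\mathfrak m(ds),\qquad\xi=\xi_1-\xi_2\ge0.$$
Note that $\xi_2'=b\bar G$. Let $v=\sqrt{2\xi_1\xi_1'}$, and let $w(t)\in L^2(\mathfrak m\otimes\mathfrak m)$ be the function
$$(s,s')\mapsto\sqrt2\,\Phi_S(t-s)\,\phi_S(t-s').$$
Then $\|w(t)\|^2=2\xi_2\xi_2'$, and properties 2 and 3 follow.

Let $F_0=b\xi_1$ up to the end of $I$, and $F_0=a$ afterwards. Put $F=F_0-(b-a)\psi$, which gives property 1. The function $F_0/b-\xi$ equals $\xi_2$ up to the end of $I$, and equals $\rho-\rho^3$ afterwards. It is therefore nonnegative, and (4.2) gives
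$$\begin{aligned}2\Delta\xi\Delta\xi'+2\Delta F_0\Delta\bar G&=2\Delta\xi\,\Delta\xi_1'+2\Delta(F_0/b-\xi)\,\Delta\xi_2'\\&\le|\Delta v|^2+\|\Delta w\|^2.\end{aligned}\tag{4.4}$$

It remains to replace $\bar G$ by $G$ and to make $G$ a coordinate. The function $\zeta(t)=\int_{-\infty}^t(G-\bar G)$ is supported in $I$, and $|\hat\zeta|\le S|\hat G|$. By Lemma 4.2,
$$S\int|\vartheta|^i|\hat G|\le Cm^{-2\epsilon-i}\log m\le Cm^{-\epsilon-i}\qquad(0\le i\le4).$$
Lemma 4.3 gives $(Y,W_Y,e)$ for $SG$ and $(Z,W_Z,e')$ for $\zeta$, each of cost $O(m^{-\epsilon})$. With $\delta=m^{-\epsilon/2}$, set
$$X=(\xi,\ Y,\ \delta F_0e'-Z/\delta),\qquad W=(\xi',\ W_Y,\ -W_Z/\delta),\qquad\pi=(0,e/S,0).$$
Then
$$\langle\Delta X,\Delta W\rangle=\Delta\xi\Delta\xi'-\Delta F_0\,\Delta(G-\bar G).$$
Since $2(b-a)\Delta\psi\Delta G=|\Delta f|^2$, (4.4) becomes (4.3).

The first coordinate has cost $O(S^{-1/2})$, because $\int|\xi''|\le C/S$ and $\int|\xi'|\le2$. The function $F_0$ has variation at most $2b$, so the other coordinates have cost $O(\delta+m^{-\epsilon}/\delta)$. □

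**Theorem 4.5.** *Assume (C1), and let $\beta'>\beta$ and $n_*\in\mathbb N$. For every large $n$ there are a finite-dimensional problem with $B_2=0$ and $0\in\Theta$, a unit vector $u=x_1$, and steps $\eta_k\in[a,b]$ for $k>n_*$, such that*
$$r(\bar x_n)\ge(\log n)^{-\beta'}$$
*for every choice of $\eta_1,\dots,\eta_{n_*}\in[a,b]$. The objective is a sum of $O(\log\log n)$ functions of the form $\max\{\langle\cdot,\pi_j\rangle,0\}$.*

*Proof.* Put $\varrho=(1-2\epsilon)\rho$, and choose $\epsilon$ so small that $\beta''=\log_\nu(1/\varrho)<\beta'$. Let $m_*$ be a large constant, to be fixed in Step 4. Until then, all constants are independent of $m_*$. Define $N$ and $m_1,\dots,m_{N+1}$ by
$$m_{j+1}=m_j^\nu,\qquad m_{N+1}=n^{2p/3},\qquad m_*\le m_1<m_*^\nu.$$
Put $S_j=2C_\phi m_{j+1}$ and $\ell_j=C_1m_j^{2-\epsilon}$, with $C_1$ a large constant. Then $\ell_N\le Cn^{4p/5}$. Let $h_j=\varrho^{N-j}h_N$, with $h_N>0$ a small constant. Since $\nu^N\le\log n$,
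$$h_1\ge c(\log n)^{-\beta''}.\tag{4.5}$$

**Step 1: the stages.** Lay out time blocks of lengths $\ell_N,\dots,\ell_1$, in this order, with the last ending at $n$. Leave a gap $C_0\ell_j$ after block $j$ for $j\ge2$.

For each $j\le N$ apply Lemma 4.4 with $m=m_j$, placing $I_j$ in block $j$. For $j<N$, give $I_j'$ length $S_{j+1}$ and place it in block $j+1$, after $I_{j+1}$. Give $I_N'$ length $S_N$ and place it in block $N$, before $I_N$. Multiply $X,W,\pi,v,w,f$ by $h_j$ and leave $F$ unchanged. This preserves (4.3). We attach the index $j$ to the resulting objects.

**Step 2: the source.** Let $m=m_{N+1}$, and let $I_{N+1}=[t_0,t_0+m]$ end $C_0\ell_N$ before block $N$. With $s=(t-t_0)/m$, put
$$\xi=1-\rho^3\Phi(s)^2,\qquad G_{N+1}=-\xi'/b=\frac{\rho^3\phi(s)^2}{bm},$$
$$F_{N+1}=b\xi-c'\phi(s)^4,\qquad f_{N+1}=c''m^{-1/2}\phi(s)^4.$$
Since $\phi^2$ is Lipschitz, $\phi(s)^4\le C(1-\Phi(s)^2)$. For small $c'>0$, therefore, $F_{N+1}$ takes values in $[a,b]$. It equals $b$ before $I_{N+1}$ and $a$ afterwards.

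Also $(\Delta\phi^4)^2\le C\Delta\phi^4\Delta\phi^2$. For small $c''>0$, it follows that
$$2\Delta\xi\Delta\xi'+2\Delta F_{N+1}\Delta G_{N+1}\le-|\Delta f_{N+1}|^2.\tag{4.6}$$
Adjoin to $(\xi,\xi')$ the component of Lemma 4.3 for $y=m^{7/8}G_{N+1}$, and let $\pi_{N+1}=(0,m^{-7/8}e)$. The resulting source has cost $O(m^{-1/8})$.

**Step 3: the operator.** With $v_0=0$, put
$$\tilde f_j=(w_{j-1},v_{j-2})\quad(2\le j\le N),\qquad\tilde f_{N+1}=(v_N,w_N,v_{N-1}).$$
The signal $\tilde f_j$ is supported in block $j-1$. By properties 2 and 3,
$$\Gamma_{\tilde f_j}(L)\le\|\tilde f_j\|_2^2\min\{1,L^2/(4m_j^2)\}.$$
For $j\le N$ we have
$$\|\tilde f_j\|_2^2\le(\rho^2\varrho^2+\varrho^4)h_j^2\le2(1-2\epsilon)^2\rho^4h_j^2.$$
Property 4 now gives $\Gamma_{\tilde f_j}\le(1-2\epsilon)\Gamma_{f_j}$. For $j=N+1$ the same follows from (4.1), if $h_N$ is small.

Convert each $f_j$ with $j\ge2$ into $\tilde f_j$ by Lemma 4.1. Store the last signal in $U(t)=f_1(t+\cdot)|_{(-\infty,0)}$, which satisfies $2\langle\Delta U,\Delta U'\rangle=|\Delta f_1|^2$. Each of these curves, paired with its derivative, is a component.

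Let $(X,W)$ be the direct sum of all the components. When their inequalities are added, every signal cancels:
$$\langle\Delta X,\Delta W\rangle+\sum_{j=1}^{N+1}\Delta F_j\Delta G_j\le0,\qquad G_j=\langle X,\pi_j\rangle.\tag{4.7}$$
This remains true if all values at $t'$ are replaced by zero. For the source, the proof of (4.6) is unchanged. All other components, with their $F_j$ and signals, vanish at early times.

Put $\hat p(t)=\sum_jF_j(t)\pi_j$ and $\hat b(t)=-W(t)-\hat p(t)$. By (4.7), the pairs $(X(t),\hat b(t))$ together with $(0,0)$ form a monotone set.

Let $n_+=n+\lceil\ell_1\rceil$. Let $\mathcal H_1$ be the span of the $\pi_j$ and of $X(k),W(k)$ for $1\le k\le n_+$. Extend the pairs at these times, and $(0,0)$, to a maximal monotone operator $B$ on $\mathcal H_1$. Define
$$B_1=B/\lambda,\qquad g(x)=\sum_{j=1}^{N+1}\max\{\langle x,\pi_j\rangle,0\}.$$
Then $0\in\Theta$ and $\mathcal S=J_1^B$.

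Let $\eta(t)=F_j(t)$ on $I_j$ for $1\le j\le N+1$, and $\eta(t)=b$ elsewhere. The order of the intervals ensures $0\le F_j\le\eta$, with $F_j=\eta$ wherever $G_j>0$. Since $G_j\ge0$, we obtain $\hat p(k)\in\eta(k)\partial g(X(k))$.

Take $\eta_k=\eta(k+1)$ for $k>n_*$, and let $n_-=\lfloor t_0\rfloor-1$. Then $n_+-n_-\le Cn^{4p/5}$. For $t\le n_-$, we have $W(t)=0$, and $X(t)$ is a constant unit vector. We take this vector as $u=x_1$.

**Step 4: the algorithm follows the curve.** Put $\delta_k=\|\bar x_k-X(k)\|$. By Lemma 2.3, each of the first $n_*$ steps increases $\delta_k$ by at most $2b\|\pi_{N+1}\|$. For $n_*<k<n_-$ the same lemma gives
$$\delta_{k+1}^2\le(1-c_1n^{-p})\big(\delta_k^2+b^2\|\pi_{N+1}\|^2\big).$$
Since $\|\pi_{N+1}\|=n^{-7p/12}$, we get $\delta_{n_-}\le Cn^{-p/12}$ for large $n$. For $n_-\le k<n_+$, Lemma 2.3 gives
$$\delta_{k+1}\le\big(\delta_k^2+\|\hat b(k+1)\|^2\big)^{1/2}+\|X(k+1)-X(k)-W(k+1)\|+2\alpha_k.$$
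By induction, for $n_-\le k\le n_+$,
$$\delta_k\le\delta_{n_-}+\operatorname{cost}(X,W)+\sum_j\|\pi_j\|\Big(\sum_lF_j(l)^2\Big)^{1/2}+2\sum_l\alpha_l,$$
where the cost and the sums over $l$ are taken on $[n_-,n_+]$.

At most $C\ell_j$ steps remain after block $j$ starts. This gives the following bounds.

- Stage $j$ has cost $O(h_jm_j^{-\epsilon/2})$.
- The curve converting or storing $f_j$, for $j\le N$, has cost at most $Ch_j(\ell_j/m_j^2+\sqrt{\ell_j}/m_j)\le Ch_jm_j^{-\epsilon/2}$.
- The term containing $F_j$, for $j\le N$, is at most $Ch_j\sqrt{\ell_{j+1}}/S_j\le Ch_jm_j^{-\epsilon/2}$.
- The source, its converter, $F_{N+1}$ and the anchor together contribute $O(n^{-p/12})$.

Therefore
$$\delta_k\le Cn^{-p/12}+Ch_1\sum_{j\ge1}\varrho^{1-j}m_*^{-\epsilon\nu^{j-1}/2}.$$
The series tends to zero as $m_*\to\infty$. By (4.5), we can fix $m_*$ so that $\delta_n,\delta_{n_+}\le\rho^2h_1/4$ for all large $n$.

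**Step 5: the residual.** The stored pulses $U(n)$ and $U(n_+)$ are orthogonal. Hence
$$\|X(n_+)-X(n)\|\ge\sqrt2\|f_1\|_2\ge\rho^2h_1,$$
and so $\|\bar x_{n_+}-\bar x_n\|\ge\rho^2h_1/2$.

By (2.2), each nonexpansive map $\mathcal S\operatorname{prox}_{\eta_kg}$ moves $\bar x_n$ by at most $(b/a)r(\bar x_n)$. Thus
$$\tfrac12\rho^2h_1\le(n_+-n)\Big(\frac ba\,r(\bar x_n)+Cn^{-p}\Big).$$
The number $n_+-n$ is bounded independently of $n$. Since $\beta''<\beta'$, (4.5) completes the proof. □

## 5. Conclusion

Under (C1)–(C5), the worst last-iterate residual of (1.1) is $(\log n)^{-\beta+o(1)}$ with $\beta=\frac13\log_2\frac b{b-a}$. A uniform rate therefore exists for every bounded range of proximal steps, but it is logarithmic however narrow the range is, unless the steps are constant. If the steps are only bounded below, as in [14], no negative power of $\log n$ is a uniform bound.

The lower bound also applies when $\lambda_n$ is allowed to vary, whereas the upper bound is proved here only for constant $\lambda_n$. We have not determined the factor $(\log n)^{o(1)}$.
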